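# The Price of Unfair Best Response Dynamics in Load Balancing and Matroid Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanelli, Moscardelli and Skopalik showed that best response dynamics in linear congestion games can remain inefficient for a long time if some players move much more often than others, and that symmetric games are an exception. We ask whether load balancing games, and more generally matroid games, are an exception too. We consider unweighted players with individual strategy sets and delays $a_ex+b_e$ with $a_e,b_e\ge0$. A covering is any sequence of best responses in which everybody moves at least once. In a matroid game with $n$ players and rank at most $r$, any $\lceil\log\log n\rceil$ coverings lead to a state with approximation ratio $2^{O(\sqrt{\log (nr)})}$, however unfair they are. Conversely, for every fixed $\epsilon\in(0,1)$, there are load balancing games in which the ratio stays $2^{\Omega(\sqrt{\log n})}$ for $\lfloor n^{1-\epsilon}\rfloor$ coverings, even though every best response performed is unique. In this range of coverings the worst-case ratio in load balancing is therefore $2^{\Theta(\sqrt{\log n})}$, which is above every power of $\log n$ and below every power of $n$.

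**Keywords:** Congestion Games, Load Balancing, Matroids, Best Response Dynamics, Fairness.

## 1 Introduction

In a congestion game, each of $n$ selfish players selects a set of resources and pays their delays, which grow with the number of users. In a *load balancing*, or *singleton*, game each player selects one resource from her own list. In a *matroid* game she selects a basis of her own matroid, for instance a spanning tree. The approximation ratio of a state is the total cost of the players divided by the minimum possible total cost. We study how this ratio evolves when the players perform best responses in an adversarial order. Time is measured in *coverings*, that is, periods in which every player moves at least once.

**Related work.** Best response dynamics reach a Nash equilibrium by Rosenthal's potential argument [12], and with linear delays every equilibrium has ratio at most $5/2$ [3,8]. Convergence can take exponentially many steps. However, the number of improving best responses is polynomial in singleton games (Ieong et al. [11]) and in matroid games (Ackermann, Röglin and Vöcking [2]).

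A constant ratio may be reached long before an equilibrium. Fanelli, Flammini and Moscardelli [9] proved that $\Theta(\log\log n)$ coverings are necessary and sufficient when each player moves a constant number of times per covering. Their lower bound holds for singleton games. Without this restriction, Awerbuch et al. [4] exhibited exponentially long dynamics with ratio $\Omega(\sqrt n/\log n)$.

The closest work to ours is that of Fanelli, Moscardelli and Skopalik [10], who let each player move up to $\beta$ times per covering. They prove a ratio of $O(\beta)$ after $\lceil\log\log n\rceil$ coverings. They also prove a lower bound of $\Omega(\beta^{1-\epsilon})$ lasting exponentially long, for $\beta$ up to a suitable power of $n$. For symmetric games they obtain a constant ratio for every $\beta$, so the structure of a game can take the place of fairness.

Greedy allocation with departures has also been studied in online load balancing [5] and for balls with random choices [6]. There an adversary removes jobs at will, and the objective is the maximum load. In our setting the population is fixed, and a player leaves a resource only if she gains by doing so.

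**Our Contribution.** We ask whether matroid structure, like symmetry, can take the place of fairness. The lower bounds of [4,10] rely on exponentially long improvement sequences, which matroid games do not have. On the other hand, the $O(\beta)$ bound is useless for large $\beta$, and the bounds of [2,11] guarantee an equilibrium only after polynomially many coverings. To our knowledge, no ratio between a constant and $O(n)$ had been excluded after a small number of unfair coverings, even for singleton games.

We answer the question for unweighted players and linear delays with nonnegative coefficients.

- In matroid games of rank at most $r$, the ratio after $\lceil\log\log n\rceil$ coverings is $2^{O(\sqrt{\log(nr)})}$. This holds for every initial state, every $\beta$ and any number of resources (Theorem 1).
- For all large $\beta$ and all $n\ge\beta^2$, there is a singleton game in which the ratio stays $2^{\Omega(\sqrt{\log\beta})}$ for $\lfloor n/\beta^2\rfloor$ coverings, each with at most $\beta$ moves per player. All the best responses are unique (Theorem 2). The game uses delays with constant terms and with slopes of very different sizes.

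Taking $\beta$ to be a small power of $n$, the two bounds match up to the constant in the exponent (Corollary 1). Load balancing games thus escape the polynomial inefficiency of general games. Still, they need fairness: without it, the number of coverings required to guarantee a constant ratio grows from $\Theta(\log\log n)$ to $n^{\Theta(1)}$.

Section 2 fixes the notation, and Section 3 proves the two bounds. Section 4 extends the upper bound to polynomial delays and lists open problems.

## 2 Model and Definitions

A congestion game has players $1,\dots,n$, with $n\ge3$, and a finite set $E$ of resources. Player $i$ has a strategy set $\Sigma_i\subseteq 2^E$. In a state $S=(s_1,\dots,s_n)$, the congestion $n_e(S)$ is the number of players using $e$, and player $i$ pays $\sum_{e\in s_i}f_e(n_e(S))$. The game is *linear* if $f_e(x)=a_ex+b_e$ with $a_e,b_e\ge0$.

The social cost is $C(S)=\sum_e n_e(S)f_e(n_e(S))$. We fix a state $S^*$ of minimum social cost $\mathrm{OPT}$, which we assume to be positive. The *approximation ratio* of $S$ is $C(S)/\mathrm{OPT}$. Logarithms are binary.

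The *price* of $e$ for player $i$ is $f_e(x+1)$, where $x$ is the number of other players using $e$. A *best response* is a strategy of minimum total price. A player whose current strategy has minimum price keeps it, and this still counts as a move. Any other best response is called *improving*. A *best response dynamics* is a sequence of states, each obtained from the previous one by a best response of one player.

Rosenthal's potential $\Phi(S)=\sum_e\sum_{j=1}^{n_e(S)}f_e(j)$ never increases along a dynamics. In linear games, $\Phi(S)\le C(S)\le2\Phi(S)$.

The following notions are from [10].

**Definition 1 (Liveness and Fairness).** A *$T$-covering* is a dynamics $(S^0,\dots,S^T)$ in which every player moves. It is *$\beta$-bounded* if nobody moves more than $\beta$ times. A concatenation of $T$-coverings satisfies the *$T$-Minimum Liveness Condition*. A concatenation of $\beta$-bounded $T$-coverings satisfies the *$(T,\beta)$-Fairness Condition*.

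**Definition 2 (Matroid Games).** A game is a *matroid game of rank at most $r$* if each $\Sigma_i$ is the set of bases of a matroid on $E$ whose rank function satisfies $\mathrm{rk}_i(E)\le r$. *Singleton games*, in which every strategy consists of one resource, have $r=1$.

We use the standard greedy property of minimum weight bases.

**(M)** For every $\theta$, the resources of price at most $\theta$ in a best response form a maximal independent subset of the set of all resources of price at most $\theta$.

## 3 The Impact of Unfairness

We prove the upper bound for matroid games in Subsection 3.1, and the lower bound for singleton games in Subsection 3.2.

### 3.1 Upper bound

Fix a linear matroid game of rank at most $r$. For $A\subseteq E$ put
$$\mathrm{rk}(A)=\sum_i\mathrm{rk}_i(A),\qquad w_e=n_e(S^*),\qquad w(A)=\sum_{e\in A}w_e .$$
Let $\lambda_e(S)=f_e(n_e(S)+1)$, which bounds the price of $e$ for every player. A set $A$ is *below $\theta$* in $S$ if $\lambda_e(S)\le\theta$ for all $e\in A$.

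Let $\nu_\theta(S,A)$ be the number of pairs $(e,j)$ with $e\in A$, $1\le j\le n_e(S)$ and $f_e(j)>\theta$. Then
$$\Phi(S)=\int_0^\infty\nu_\theta(S,E)\,d\theta. \tag{1}$$

We first adapt the convergence argument of [2,11] so that its bound does not depend on $|E|$.

**Proposition 1.** *Any dynamics contains at most $n^4r^3$ improving best responses.*

*Proof.* Fix a player $i$ and give each resource $e$ the weight $f_e(1)$. For $k=1,\dots,nr$, let $B_k$ be a minimum weight maximal independent subset of $E\setminus(B_1\cup\dots\cup B_{k-1})$. Let $A_i$ be the union of these sets, so $|A_i|\le nr^2$.

The other players use fewer than $nr$ resources, so in every state they avoid some $B_k$. Hence every $e\notin A_i$ is spanned by resources of $A_i$ whose prices are at most that of $e$. By (M), every price occurring in a best response of $i$ equals the price of some resource of $A_i$. It therefore lies in the set
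$$P=\{f_e(j): e\in A_1\cup\dots\cup A_n,\ 1\le j\le n\},$$
which has at most $n^3r^2$ elements.

A best response from $s_i$ to $s_i'$ changes $\nu_\theta(S,E)$ by the number of prices above $\theta$ in $s_i'$ minus the corresponding number in $s_i$. By (M) this change is never positive. If the move is improving, then for some $k$ the $k$-th smallest price in $s_i'$ is smaller than the $k$-th smallest price in $s_i$. The change is negative when $\theta\in P$ is the former price. Thus every improving move decreases the nonnegative integer $\sum_{\theta\in P}\nu_\theta(S,E)$, which is at most $nr|P|$. ∎

The proof now proceeds as follows. Lemma 1 shows that few resources can be expensive at the same time. Lemma 2 shows how to set aside a small group of resources so that the remaining ones can still accommodate the players. Lemma 3 combines these facts in a recursion that either shortens the dynamics or shrinks the set of resources. Lemma 4 converts the result into a bound on the social cost after one covering.

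**Lemma 1.** *Let $(S^0,\dots,S^t)$ be a dynamics throughout which $F\subseteq E$ is below $\theta$, and let $A\subseteq E$. If $A$ is below $\theta$ in $S^0$, or if every player moves, then*
$$\nu_\theta(S^t,A)\le\mathrm{rk}(F\cup A)-\mathrm{rk}(F).$$

*Proof.* For a player $i$ who moves, consider her last best response. Let $J_i$ consist of its resources that belong to $A$ and had price above $\theta$ at that move. Let $F_i\supseteq F$ be the set of all resources that had price at most $\theta$ for her at that move. By (M), submodularity and monotonicity,
$$|J_i|=\mathrm{rk}_i(F_i\cup J_i)-\mathrm{rk}_i(F_i)\le\mathrm{rk}_i(F\cup A)-\mathrm{rk}_i(F).$$

For $e\in A$, list the users of $e$ in $S^t$. Those who never move come first, and the others follow in the order of their last moves. Suppose $j\le n_e(S^t)$ and $f_e(j)>\theta$. Then the $j$-th user has moved: either everybody moves, or $\lambda_e(S^0)\le\theta$ and so $j>n_e(S^0)$.

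At her last move, the $j-1$ preceding users were on $e$, so her price for $e$ was at least $f_e(j)$. Thus $e$ belongs to her set $J_i$. It follows that $\nu_\theta(S^t,A)\le\sum_i|J_i|$. ∎

For disjoint $F,A\subseteq E$, we call the pair $(F,A)$ *$\mu$-sparse* if
$$\mathrm{rk}(F\cup A)-\mathrm{rk}\big((F\cup A)\setminus B\big)\le\mu\,w(B)\qquad\text{for all }B\subseteq A.$$
In a singleton game, the left-hand side counts the players who have an option in $B$ and no other option in $F\cup A$. The pair $(\emptyset,E)$ is $1$-sparse, because $\mathrm{rk}_i(E)-\mathrm{rk}_i(E\setminus B)\le|s_i^*\cap B|$.

**Lemma 2.** *Let $(F,A)$ be $\mu$-sparse, with $\mu>0$, and let $X\subseteq A$. There is a set $Y$ with $X\subseteq Y\subseteq A$ and $w(Y)\le2w(X)$ such that $(F,A\setminus Y)$ is $2\mu$-sparse and $(F\cup(A\setminus Y),Y)$ is $\mu$-sparse.*

*Proof.* Put $g(B)=\mathrm{rk}(F\cup A)-\mathrm{rk}((F\cup A)\setminus B)\ge0$. Choose $Y$ to maximize $g(Y)-2\mu w(Y)$ subject to $X\subseteq Y\subseteq A$. Then
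$$-\mu w(Y)\ge g(Y)-2\mu w(Y)\ge g(X)-2\mu w(X)\ge-2\mu w(X),$$
so $w(Y)\le 2w(X)$.

For $B\subseteq A\setminus Y$, maximality gives $g(Y\cup B)-g(Y)\le2\mu w(B)$. This says that $(F,A\setminus Y)$ is $2\mu$-sparse. The last assertion is the hypothesis restricted to subsets of $Y$. ∎

**Lemma 3.** *Let $K\ge2$, $\mu\ge1$ and $s,\tau\ge0$ be integers, and let $q>0$ and $\theta\ge0$. Let $(F,A)$ be $\mu$-sparse, with $w(A)<K^s$, and assume that $w_e\ge1$ and $f_e(w_e)\le q$ for all $e\in A$.*

*Consider a dynamics with at most $K^\tau$ states, in which $F$ is always below $\theta$ and $A$ is initially below $\theta$. Then $A$ is always below*
$$\theta+\mu qK^2(3^{s+\tau}-1).$$

*Proof.* We use induction on $s+\tau$. If $s=0$ then $A$ is empty, and if $\tau=0$ there is only one state. Otherwise, partition the sequence of states into at most $K$ periods of at most $K^{\tau-1}$ consecutive states each.

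Put $\theta_1=\theta+2K^2\mu q$. Let $X$ be the set of $e\in A$ with $\lambda_e(S)>\theta_1$ in the first state $S$ of some period.

Consider such an $e$ and $S$, and write $x=n_e(S)$ and $z=2K^2\mu w_e$. Since $f_e$ is subadditive, $f_e(z)\le2K^2\mu q$. Hence $x+1>z$, and
$$f_e(x+1-z)\ge f_e(x+1)-f_e(z)>\theta .$$
So $e$ contributes at least $2K^2\mu w_e$ to $\nu_\theta(S,A)$. By Lemma 1 and sparsity, $\nu_\theta(S,A)\le\mu w(A)$. Summing over the periods gives $w(X)\le w(A)/(2K)$. The set $Y$ provided by Lemma 2 therefore satisfies $w(Y)<K^{s-1}$.

Write $D=\mu qK^2(3^{s+\tau-1}-1)$. The set $A\setminus Y$ is below $\theta_1$ at the start of each period. Apply the induction hypothesis to the $2\mu$-sparse pair $(F,A\setminus Y)$ in each period separately. It shows that $A\setminus Y$ is always below $\theta_1+2D$.

Now apply the induction hypothesis to the $\mu$-sparse pair $(F\cup(A\setminus Y),Y)$ over the entire dynamics, with threshold $\theta_1+2D$. It shows that $Y$ is always below
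$$\theta_1+3D=\theta+\mu qK^2(3^{s+\tau}-1).\qquad∎$$

From now on set
$$\kappa=\big\lceil\sqrt{\log(nr)}\,\big\rceil,\qquad K=2^\kappa,\qquad \Gamma=K^2\,3^{5\kappa+2}=2^{O(\sqrt{\log(nr)})}.$$

**Lemma 4.** *Every $T$-covering $(S^0,\dots,S^T)$ satisfies*
$$C(S^T)\le16\,\Gamma\,\mathrm{OPT}+8\sum_e w_e\lambda_e(S^0).$$

*Proof.* Fix $\theta>0$ and put $q=\theta/(4\Gamma)$. Let
$$X_\theta=\{e:\ w_e=0,\ \text{ or } f_e(w_e)>q,\ \text{ or }\lambda_e(S^0)>\theta/2\}.$$
Lemma 2, applied to $(\emptyset,E)$, gives $Y\supseteq X_\theta$ with $w(Y)\le 2w(X_\theta)$ such that $(\emptyset,E\setminus Y)$ is $2$-sparse.

We have $w(E)\le nr<K^{\kappa+1}$. By Proposition 1, deleting the non-improving moves leaves a dynamics that visits the same states and has at most $K^{4\kappa+1}$ of them. By Lemma 3, $E\setminus Y$ is below $\theta/2+2q\Gamma=\theta$ throughout the covering.

Every player moves in the original covering. Lemma 1, with $F=E\setminus Y$ and $A=E$, therefore yields
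$$\nu_\theta(S^T,E)\le\mathrm{rk}(E)-\mathrm{rk}(E\setminus Y)\le w(Y)\le2w(X_\theta). \tag{2}$$
A resource $e$ contributes to $w(X_\theta)$ only if $\theta<4\Gamma f_e(w_e)$ or $\theta<2\lambda_e(S^0)$. Integrating (2) and using (1), we get
$$\Phi(S^T)\le8\,\Gamma\,\mathrm{OPT}+4\sum_ew_e\lambda_e(S^0).$$
The lemma follows from $C\le2\Phi$. ∎

It remains to iterate over the coverings, which we do by the Cauchy–Schwarz argument of [9,10].

**Theorem 1.** *Consider a linear matroid game of rank at most $r$ and a dynamics satisfying the $T$-Minimum Liveness Condition, for any $T$ and any initial state. Every state reached after at least $T\lceil\log\log n\rceil$ best responses has approximation ratio $2^{O(\sqrt{\log(nr)})}$.*

*Proof.* For every state $S$,
$$\sum_ew_e\lambda_e(S)=\sum_ew_ef_e(1)+\sum_ea_ew_en_e(S)\le\mathrm{OPT}+\min\Big\{n\,\mathrm{OPT},\sqrt{\mathrm{OPT}\cdot C(S)}\Big\}.$$
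Let $\gamma_k$ be the ratio after $k$ coverings. Lemma 4 gives
$$\gamma_1\le24\Gamma+8n,\qquad\gamma_{k+1}\le24\Gamma+8\sqrt{\gamma_k}.$$
By induction, $\gamma_k\le121\max\{\Gamma,n^{2^{1-k}}\}$. For $k=\lceil\log\log n\rceil$ we have $n^{2^{1-k}}\le4\le\Gamma$, so $\gamma_k\le121\Gamma$. Since $\Phi$ never increases and $\Phi\le C\le2\Phi$, every later state has ratio at most $242\Gamma$. ∎

### 3.2 Lower bound

**Theorem 2.** *For every sufficiently large integer $\beta$ and every $n\ge\beta^2$, there is a linear singleton game with $n$ players and a dynamics with the following properties.*

1. *It satisfies the $(T,\beta)$-Fairness Condition for some $T$, and consists of at least $\lfloor n/\beta^2\rfloor$ coverings.*
2. *At every move, the moving player has a unique cheapest strategy.*
3. *Every state has approximation ratio $2^{\Omega(\sqrt{\log\beta})}$.*

We follow the general plan of [4,10]. A few fast players congest the optimal resource of each slow player just when she is about to move. In a singleton game, however, a fast player joins a congested resource only if all her other options are at least as expensive. Her other options must therefore be congested first.

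We organize this in three stages. The first stage constructs an abstract stacking process. The second implements it by a small number of greedy players, without ties. The third turns their arrivals and departures into improving best responses.

**Stage 1: stackings.** Let $V=\mathbb F_Q^D$, and let $v_1,\dots,v_h\in V$ be distinct nonzero vectors, called *directions*. A *$j$-line* is a set of the form $x+\mathbb F_Qv_j$. A *configuration* assigns a height $\eta(x)\in\{0,\dots,h\}$ to every point $x\in V$.

A *step at $(x,j)$* changes $\eta(x)$ from $j-1$ to $j$, or from $j$ to $j-1$. It is *legal* if all points of the $j$-line through $x$ have height at least $j-1$. The reverse of a legal step is legal.

A *stacking of height $h$* is a sequence of legal steps that starts and ends with all heights zero, and during which every point reaches height $h$ at some time. It has *width at most $\omega$* if all its configurations satisfy the following two conditions.

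- **(W1)** For every $j$, each $j$-line contains at most $\omega$ points of height at least $j$.
- **(W2)** For every point $x$, at most $\omega$ indices $j$ satisfy $\eta(x+v_j)\ge j$.

The next proof uses the idea of building, using and then undoing an auxiliary configuration, as in Bennett's reversible pebbling [7].

**Lemma 5.** *Let $k\ge1$, and let $Q\ge16^k$ be a power of two. For suitable directions, $\mathbb F_Q^{k+1}$ has a stacking of height $2^k$, width at most $k+1$ and length at most $(3Q)^{2k+1}$.*

*Proof.* We prove a more general statement by induction on $D+k$. If $D\ge1$, $k\ge0$, $h=\binom{D+k-1}{k}$ and $Q\ge h^2$, then $V=\mathbb F_Q^D$ has a stacking of height $h$, width at most $k+1$ and length at most $(3Q)^{D+k}$. The lemma follows by taking $D=k+1$, for which $2^k\le h\le4^k$, and capping all heights at $2^k$.

If $k=0$ or $D=1$, then $h=1$, and we raise and lower the points one at a time.

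Otherwise, let $\mathcal A$ be the stacking for $(D,k-1)$, with height $h'$ and directions $v_1,\dots,v_{h'}$. The vectors $0,v_1,\dots,v_{h'}$ form fewer than $Q$ pairs. The difference of each pair is annihilated by a fraction $1/Q$ of the linear functionals. So some linear functional takes distinct values on $0,v_1,\dots,v_{h'}$. Let $U$ be its kernel.

Let $\mathcal B$ be the stacking for $(D-1,k)$ in $U$. By Pascal's rule its height is $h-h'$. Call its directions $v_{h'+1},\dots,v_h$. They lie in $U$, so they differ from $v_1,\dots,v_{h'}$.

For each of the $Q$ cosets $Y$ of $U$ in turn, perform three phases.

- **(a)** Imitate $\mathcal A$, but never lower a point of $Y$. Each point of $Y$ thus keeps the largest height it has had so far in $\mathcal A$. At the end, $Y$ has height $h'$ and all other points have height zero.
- **(b)** Run $\mathcal B$ on $Y$, with all heights increased by $h'$.
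- **(c)** Reverse phase (a).

Every step of (a) is a step of $\mathcal A$, performed in a configuration that is pointwise at least as high. It is therefore legal, and so are the steps of (c). The steps of (b) are legal because, for $j>h'$, a $j$-line that meets $Y$ lies in $Y$. Every point of $Y$ reaches height $h$ in (b). The total length is at most $3Q\cdot(3Q)^{D+k-1}$.

It remains to check the width. For $j\le h'$, each $j$-line meets $Y$ in exactly one point. Also, for each $x$, at most one of the points $x+v_1,\dots,x+v_{h'}$ lies in $Y$, and none does if $x\in Y$. In (a) and (c), both counts therefore exceed those of $\mathcal A$ by at most one.

In (b), only points of $Y$ have positive height. The count in (W1) is one for $j\le h'$, and is either zero or a count of $\mathcal B$ for $j>h'$. The count in (W2) is at most one for $x\notin Y$, and is a count of $\mathcal B$ for $x\in Y$. ∎

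**Stage 2: greedy carriers.** A *carrier system* of height $h$ consists of a set $Z$ of resources, with colors $\chi(z)\in\{1,\dots,Q\}$, and a set of *carriers*. Each carrier $c$ has a *level* $j(c)\in\{1,\dots,h\}$ and a *list* of resources with distinct colors. She is either idle or placed on a resource of her list. The *load* of a resource is the number of carriers on it.

An *operation* places an idle carrier $c$ on a resource $z$ of her list, or removes her from $z$. It is *greedy* if, not counting $c$ herself:

- $z$ has load exactly $j(c)-1$;
- every resource of her list has load at least $j(c)-1$;
- every resource of her list with color smaller than $\chi(z)$ has load at least $j(c)$.

A *tour* is a sequence of greedy operations that starts and ends with all carriers idle, and during which every resource reaches load $h$.

**Lemma 6.** *For every $k\ge1$ there is a carrier system of height $h=2^k$ with at most $|Z|/h$ carriers and a tour of length $L$, where $|Z|$ and $L$ are $2^{O(k^2)}$.*

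*Proof.* Put $Q=2^{7k}$. We use Lemma 5 twice.

- The *outer* stacking is in $V=\mathbb F_Q^{k+1}$. It has height $h$ and width at most $k+1$.
- The *inner* stacking is obtained with $7k$ in place of $k$, over the field of size $16^{7k}$. It has height $Q$ and width at most $7k+1$. Call its space $V'$ and its directions $v'_1,\dots,v'_Q$.

Both spaces have size $2^{O(k^2)}$, and both stackings have length $2^{O(k^2)}$.

*The system.* Let $G_0$ be the graph on $V'$ whose edges of color $a$ are the pairs $\{u,u+v'_a\}$. Since the field has characteristic two, each color forms a perfect matching.

Let $G$ consist of $Q$ disjoint copies of $G_0$. Put the edges of color $a$ in the $t$-th copy into the *class* $a+t \bmod Q$. Each of the $Q$ classes is a perfect matching of $G$ and has $|V'|/2$ edges of each color.

For each $x\in V$, create a *bundle* $Z_x$ with $|V'|/2$ resources of each color, and let $Z$ be the union of the bundles. For each $j\le h$ and each $j$-line $\ell$, identify the $Q$ bundles $Z_x$, $x\in\ell$, with the $Q$ classes of $G$, preserving colors. These resources thereby become the edges of a copy $G_{j,\ell}$ of $G$.

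Give each vertex of $G_{j,\ell}$ its own $8k+2$ carriers of level $j$, whose list is the set of edges at that vertex. We call $k+1$ of them *holders* and the other $7k+1$ *helpers*. Since $G$ is $Q$-regular, the number of carriers is
$$h(8k+2)\cdot\frac{2|Z|}{Q}\le\frac{|Z|}{h},$$
where we used $16k+4\le32^k$.

*The tour.* We simulate the outer stacking. Between its steps, all helpers are idle, and each resource of $Z_x$ carries one holder of each level $1,\dots,\eta(x)$ and nobody else.

Consider an outer step at $(x,j)$, and let $\ell$ be the $j$-line through $x$. All edges of $G_{j,\ell}$ have load at least $j-1$. Call an edge *full* if its load is at least $j$. A carrier of a vertex $u$ can greedily change the load of an edge at $u$ between $j-1$ and $j$ whenever all edges of smaller color at $u$ are full.

We must place a holder of level $j$ on every $z\in Z_x$, or remove one from every $z\in Z_x$. We treat these resources one at a time. Let $z$ have color $a$, and let $u^*$ be one of its endpoints. In the case of a removal, take the endpoint to which the holder belongs.

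In the copy of $G_0$ containing $z$, call an edge *free* if its color is smaller than $a$ and it is not full at present. In this copy, run the inner stacking with its heights $\eta'$ capped at $a-1$, until $\eta'(u^*)=a-1$. While doing so, maintain the following invariant.

> A free edge of color $b$ carries one helper if one of its endpoints has height at least $b$, and none otherwise. That helper belongs to an endpoint $u$ with $\eta'(u+v'_b)\ge b$.

By (W2), every vertex has enough helpers for this. The invariant implies that, at each vertex $u$, all edges of color at most $\eta'(u)$ are full.

An inner step at $(u,b)$ affects the invariant only on the edge $\{u,u+v'_b\}$. Since the step is legal, both endpoints have height at least $b-1$, so all their edges of color smaller than $b$ are full. The invariant can thus be restored by at most one greedy removal followed by at most one greedy placement.

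Once $\eta'(u^*)=a-1$, the required operation on $z$ by a holder of $u^*$ is greedy, and we perform it. There are enough holders, because $u^*$ has one edge in each bundle of $\ell$, and (W1) holds before and after the outer step.

Finally, undo the operations of the helpers in reverse order. They remain greedy, because they act on colors smaller than $a$ and the load of $z$ is still at least $j-1$.

Every resource reaches load $h$, since every point of $V$ reaches height $h$. The number of operations is at most a constant times the product of the size of a bundle and the lengths of the two stackings. This is $2^{O(k^2)}$. ∎

**Stage 3: the game.** An idle carrier will wait on a parking resource, whose delay we must raise whenever she has to leave. To do this with few additional players, we run many copies of the system at once and pass a single surplus player from each copy to the next. Moving surpluses and deficits along a path in this way is inspired by the overload and underload tokens used in [1,2].

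*Proof of Theorem 2.* Choose $k=\Omega(\sqrt{\log\beta})$ so that the system of Lemma 6 satisfies $3|Z|\le\beta$ and $3L\le\beta$. Discard any carrier that the tour does not use. Put
$$M=\Big\lfloor\frac{n}{3|Z|}\Big\rfloor,\qquad\alpha_i=\frac{4^{-i}}{M+2}\quad(1\le i\le M),\qquad\alpha_{M+1}=0 .$$

*Main resources.* For each $z\in Z$ and $1\le i\le M$, there is a resource $z^i$ with delay
$$x+\alpha_i\Big(2+\frac{\chi(z)}{Q+1}\Big).$$
It has a *slow player*, who chooses between $z^i$ and a private resource of constant delay $h$. She starts on the private resource.

*Parking resources.* For each carrier $c$, of level $j$, there are resources $g_c^1,\dots,g_c^{M+1}$. The *count* $y$ of $g_c^i$ is its congestion if $i\ge2$, and its congestion minus $M$ if $i=1$. The delay of $g_c^i$ is $j+\alpha_i(2y-3)$:

| count $y$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| delay | $j-3\alpha_i$ | $j-\alpha_i$ | $j+\alpha_i$ | $j+3\alpha_i$ | $j+5\alpha_i$ |

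As a function of the congestion, this delay has nonnegative coefficients, because $\alpha_1(2M+3)<1$.

*Fast players.* The carrier $c$ gives rise to $4M$ players.

- For $i\le M$, the *copy* $c^i$ chooses between $g_c^i$ and the resources $z^i$ with $z$ in the list of $c$. She starts on $g_c^i$.
- For $i\le M$, the *pump* $p_c^i$ chooses between $g_c^i$ and $g_c^{i+1}$. She starts on $g_c^i$.
- Each of $M$ *feeders* chooses between $g_c^1$ and a private resource of constant delay $j+4\alpha_1$. She starts on the private resource.
- Each of $M$ *drainers* chooses between $g_c^1$ and a private resource of constant delay $j-2\alpha_1$. She starts on $g_c^1$.

So far there are at most $M|Z|(1+4/h)\le n$ players. We add dummy players, each with a single strategy of cost zero, to reach exactly $n$.

*The dynamics.* We simulate the tour in all $M$ copies at once. Between operations the following invariant holds.

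- The congestion of $z^i$ equals the load of $z$.
- Each pump $p_c^i$ is on $g_c^i$, and $g_c^1$ carries exactly $M$ feeders and drainers in total.
- If $c$ is idle, then each $c^i$ is on $g_c^i$, which has count 2.
- If $c$ is placed on $z$, then each $c^i$ is on $z^i$, and $g_c^i$ has count 1.

To simulate the placement of $c$ on $z$, perform four steps.

1. A feeder moves from her private resource to $g_c^1$, whose count becomes 3. Her cost falls from $j+4\alpha_1$ to $j+3\alpha_1$. Every other feeder of $c$ then takes a turn and stays. Indeed, those on $g_c^1$ pay $j+3\alpha_1$, and the others would pay $j+5\alpha_1$ there.

2. For $i=1,\dots,M$ in turn, $g_c^i$ has count 3, and two players move.
   - The copy $c^i$, who pays $j+3\alpha_i$, moves to $z^i$. Since the operation is greedy, the price of $z^i$ lies strictly between $j+2\alpha_i$ and $j+3\alpha_i$. Her options of larger color have larger prices, and those of smaller color have prices above $j+1$.
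   - The pump $p_c^i$, who now pays $j+\alpha_i$, moves to $g_c^{i+1}$. There she pays $j+3\alpha_{i+1}<j+\alpha_i$. This leaves $g_c^i$ with count 1 and, if $i<M$, raises the count of $g_c^{i+1}$ to 3.

3. A drainer moves from $g_c^1$ to her private resource, so the count of $g_c^1$ becomes 0. Her cost falls from $j-\alpha_1$ to $j-2\alpha_1$. Every other drainer of $c$ then takes a turn and stays. Indeed, those on $g_c^1$ pay $j-3\alpha_1$, and the others would pay $j-\alpha_1$ there.

4. For $i=1,\dots,M$ in turn, $g_c^i$ has count 0 and $g_c^{i+1}$ has count 1. The pump $p_c^i$ returns to $g_c^i$, and her cost falls from $j-\alpha_{i+1}$ to $j-\alpha_i$.

To simulate the removal of $c$, let each $c^i$ return to $g_c^i$, where she pays $j+\alpha_i$. Since the operation is greedy, all her other options, including her current one, have prices above $j+2\alpha_i$.

Both simulations restore the invariant.

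In each tour, the slow player of $z^i$ takes one turn, between operations, at a time when $z$ has load $h$. The price of $z^i$ is then above $h+1$, so she stays where she is. Each dummy player also takes one turn per tour. In every move described, the chosen strategy is the unique cheapest one.

*Fairness and duration.* In a simulated tour, every player moves at least once and at most $2L\le\beta$ times. All simulated tours have the same length $T$, so each is a $\beta$-bounded $T$-covering.

A placement of $c$ uses up one of her feeders and one of her drainers. We can therefore repeat the tour $\lfloor M/L\rfloor\ge\lfloor n/\beta^2\rfloor$ times.

*Cost.* The slow players never change strategy, so every state has social cost at least $M|Z|h$.

Now take the initial state and move each slow player to her main resource. Each slow player then pays at most 2. Each of the at most $4M|Z|/h$ fast players pays at most $2h$. Hence $\mathrm{OPT}\le10M|Z|$, and every state of the dynamics has ratio at least
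$$h/10=2^{\Omega(\sqrt{\log\beta})}.\qquad∎$$

Taking $\beta=\lfloor n^{\epsilon/2}\rfloor$ in Theorem 2 and combining it with Theorem 1, we obtain the following.

**Corollary 1.** *Fix $\epsilon\in(0,1)$. Let $n$ be sufficiently large, and let $k$ be an integer with $\lceil\log\log n\rceil\le k\le n^{1-\epsilon}$. The worst-case approximation ratio after $k$ coverings in linear singleton games with $n$ players is $2^{\Theta(\sqrt{\log n})}$, where the implied constants depend only on $\epsilon$.*

*For any fixed $\delta>0$, the same holds for linear matroid games of rank at most $n^\delta$, with constants depending on $\epsilon$ and $\delta$.*

Some polynomial limit on $k$ is necessary. By Proposition 1, among any $n^4+1$ coverings of a singleton game there is one without an improving move, and its state is a Nash equilibrium.

## 4 Conclusion and Extensions

We can now compare three classes of linear games with unweighted players, after $\lceil\log\log n\rceil$ coverings with no fairness requirement. The worst-case ratio is constant in symmetric games [10], polynomial in $n$ in general games [4,10], and $2^{\Theta(\sqrt{\log n})}$ in load balancing games. The same kind of recursion produces the last quantity in both of our proofs: an additional layer of congestion costs either more time or more resources.

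The upper bound extends to delays that are polynomials of fixed degree $d\ge1$ with nonnegative coefficients. The proofs of Proposition 1, Lemmata 1–3 and inequality (2) use only that the delays are nonnegative, nondecreasing and subadditive, and they do not use the optimality of $S^*$. The functions $f_e^{1/d}$ have these properties, by Minkowski's inequality. They also give the same best responses as the $f_e$, because minimum weight bases depend only on the order of the weights.

Applying (2) to the delays $f_e^{1/d}$ and integrating with respect to $\theta^d$ gives, in the original game,
$$\Phi(S^T)\le2(4\Gamma)^d\,\mathrm{OPT}+2^{d+1}\sum_ew_e\lambda_e(S^0).$$
The last sum is at most $(n+1)^d\,\mathrm{OPT}$. For a second bound on it, let $\gamma$ be the ratio of $S^0$ and put $\xi=\gamma^{-1/(d+1)}$. Separating the resources with $w_e\le\xi n_e(S^0)$ from the others shows that the sum is at most
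$$2^d\xi\,C(S^0)+(2/\xi)^d\,\mathrm{OPT}=2^{d+1}\gamma^{d/(d+1)}\,\mathrm{OPT}.$$
Since $C\le(d+1)\Phi$, we get $\gamma_1=O_d(\Gamma^d+n^d)$ and $\gamma_{k+1}=O_d(\Gamma^d+\gamma_k^{d/(d+1)})$. Thus $O_d(\log\log n)$ coverings lead to ratio $O_d(\Gamma^d)=2^{O_d(\sqrt{\log(nr)})}$.

We leave three questions open. The first is the constant in the exponent. The second is the exact dependence on $\beta$ when $\beta=n^{o(1)}$. The third concerns singleton games with identical delays $f(x)=x$. Theorem 1 applies to them, but our lower bound does not, since it uses constant terms and geometrically decreasing slopes.
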